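# A SHARP RECOVERY THRESHOLD FOR THE BOOSTED PROXIMAL DIFFERENCE-OF-CONVEX ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many Gaussian measurements guarantee that the boosted proximal difference-of-convex algorithm recovers a sparse signal from every initial point. We consider $K$-sparse signals in $\mathbb R^n$ whose nonzero magnitudes have a limiting law, with $K\to\infty$, $K/n\to0$ and $m\sim 2cK\log(n/K)$ measurements. The regularizer belongs to a class of concave penalties containing the logarithmic one. If its scale $\varepsilon$ is at least $3.4$ times the mean magnitude, there is a sharp transition at an explicit constant $c_*\le1$. For $c>c_*$, every critical point recovers the signal, stably under small noise. For $c<c_*$, spurious local minimizers exist at all small levels of regularization and noise. For standard Gaussian nonzero entries and the logarithmic penalty with $\varepsilon=3$, we obtain $c_*\approx0.67$, whereas the $\ell_1$ and $\ell_{1-2}$ regularizers have threshold $1$. Some restriction on $\varepsilon$ is shown to be necessary. Above the threshold, for noiseless data and starting from the origin, a nonmonotone rule with long boosts needs $O((n/K)\log^2(1/\mu))$ iterations for a small regularization parameter $\mu$, while bounded boosts need $\Omega(1/\mu)$.

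**Keywords.** Boosted proximal difference-of-convex algorithm; Compressed sensing; Logarithmic regularizer; Phase transition; Spurious critical points.

**2020 Mathematics Subject Classification.** 90C26, 94A12, 49J52.

## 1. INTRODUCTION

In this paper, we study the regularized least squares problem

$$\min_{x\in\mathbb R^n}F(x):=\frac12\|Ax-b\|^2+\mu\Phi(x),\qquad \Phi(x):=\sum_{i=1}^n\varphi(|x_i|).\tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$, $b=A\bar x+z$, the signal $\bar x$ has $K$ nonzero entries, $z$ is noise, and $\varphi$ is concave. The main example is $\varphi(t)=\varepsilon\log(1+t/\varepsilon)$. Writing $\Phi=\|\cdot\|_1-H$ with $H$ convex makes (1.1) a difference-of-convex (DC) program.

The proximal DC algorithm (pDCA) of Gotoh et al. [2] maps $x^k$ to

$$y^k=\arg\min_x\Big\{\mu\|x\|_1+\langle A^T(Ax^k-b)-\mu\nabla H(x^k),x\rangle+\frac L2\|x-x^k\|^2\Big\},\qquad L=\|A\|^2.\tag{1.2}$$

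Wen et al. [3] accelerated it by extrapolation. Following [4, 5], Hu, Dong and Qin [1] added a line search along $y^k-x^k$ and obtained the boosted pDCA (BpDCA). Their theorems give convergence to a critical point when the convex part of the objective is differentiable. Their experiments suggest much more. For Gaussian data, a nonsmooth regularizer and a random initial point, BpDCA approximately returns the signal itself, in several times fewer iterations than pDCA. This raises two questions. When is the critical point necessarily the right one? How much can boosting shorten the way to it?

The benchmark for the first question is $\ell_1$ minimization, whose threshold is $m\sim2K\log(n/K)$ as $K/n\to0$ [6]. Candès et al. [7] observed that the logarithmic penalty does better. Khajehnejad et al. [8] proved a strict, unquantified improvement for a particular two-step reweighted method. Loh and Wainwright [9] controlled all stationary points in an $\ell_1$-ball, with an unspecified constant in the sample size. Chen and Gu [10] analyzed a projected subgradient method for concave penalties under the null space condition of $\ell_1$ minimization. Thresholds from message passing and statistical physics [11, 12] concern special iterations or global minimizers. For binary signals, Gamarnik and Zadik [13] found landscape obstructions at sample sizes of order $K\log n$. To our knowledge, the exact threshold for the disappearance of spurious critical points has not been determined for a nonconvex penalty in this regime.

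We determine it for the $\varepsilon$-admissible penalties of Definition 2.1. Let $A$ be Gaussian, $K\to\infty$, $K/n\to0$ and $m\sim2cK\log(n/K)$. Let $X$ have the limiting law of the nonzero magnitudes of $\bar x$, and let $P_\theta$ be the proximal map of $\theta\varphi(|\cdot|)$. If $\varepsilon\ge3.4\,\mathbb EX$, the threshold is

$$c_*=\sup_{0<\theta\le\varepsilon/2}\ \theta^{-2}\,\mathbb E\big(X-P_\theta(X)\big)^2.\tag{1.3}$$

Above $c_*$, every critical point in $\mathbb R^n$ is close to $\bar x$, so no initialization procedure is needed. Below $c_*$, for small $\mu$ and small noise, monotone BpDCA with bounded boosts fails from an open set of initial points (Theorem 3.1). For the logarithmic penalty, $c_*<1$ unless $X$ is constant. The main step is to show that a primal and a dual Gaussian estimate must both be nearly equalities at a spurious critical point. This forces the point to lie near the curve $\theta\mapsto P_\theta(\bar x)$.

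For the second question, a constant-factor gain from boosting is known for smooth DC programs [14]. We show that, above the threshold and without noise, long nonmonotone boosts reduce the dependence of the iteration count on $\mu$ from at least $1/\mu$ to $\log^2(1/\mu)$ (Theorem 3.2). For the convex problem, a logarithmic dependence can be obtained by continuation in $\mu$ [15]. Here the subproblem (1.2) is never changed.

Section 2 collects the tools. Section 3 locates the critical points and proves the threshold and the iteration bounds. Section 4 treats the two regularizers tested in [1] and shows that (1.3) ceases to be the threshold when $\varepsilon$ is very small.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and operator norms. For an index set $S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $A_S$ consists of the columns $A_i$ with $i\in S$. Scalar maps act on vectors entrywise. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

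**Definition 2.1.** A penalty $\varphi(t)=\int_0^tw(s)\,ds$ is *$\varepsilon$-admissible* if $w>0$, $w(0)=1$, and $1/w$ is nondecreasing and $(1/\varepsilon)$-Lipschitz on $[0,\infty)$.

Examples are $w(t)=(1+t/\varepsilon)^{p-1}$ for $p\in[0,1]$. They give the logarithmic penalty, the smoothed $\ell_p$ penalties and the $\ell_1$ norm.

For an admissible penalty, $w$ is $(1/\varepsilon)$-Lipschitz and

$$(1+t/\varepsilon)^{-1}\le w(t)\le1.\tag{2.1}$$

Hence $\Phi$ is coercive. The function $H=\|\cdot\|_1-\Phi$ is convex, $\nabla H$ is $(1/\varepsilon)$-Lipschitz, and $\|\nabla H\|_\infty\le1$. The set $\partial\Phi(x):=\partial\|x\|_1-\nabla H(x)$ consists of the $v\in[-1,1]^n$ with $v_i=\operatorname{sign}(x_i)w(|x_i|)$ whenever $x_i\neq0$.

Convexity and the descent lemma give $H(q)-H(y)\le\langle\nabla H(x),q-y\rangle+\|q-x\|^2/(2\varepsilon)$. Therefore, for all $x,y,q$ and all $v\in\partial\|y\|_1-\nabla H(x)$,

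$$\Phi(q)\ge\Phi(y)+\langle v,q-y\rangle-\frac1{2\varepsilon}\|q-x\|^2.\tag{2.2}$$

**Definition 2.2.** For $0<\theta\le\varepsilon/2$, set

$$P_\theta(a):=\arg\min_{t\in\mathbb R}\Big\{\varphi(|t|)+\frac{(t-a)^2}{2\theta}\Big\},\qquad V_\theta(a):=\frac{a-P_\theta(a)}\theta.$$

For $a>0$, set $V_0(a):=w(a)$.

**Lemma 2.1.** *Let $0<\theta\le\varepsilon/2$. The map $\theta V_\theta$ is odd and $1$-Lipschitz, and $v\in\partial\Phi(x)$ implies $v=V_\theta(x+\theta v)$. Moreover, $(\theta,a)\mapsto V_\theta(a)\in(0,1]$ is continuous on $[0,\varepsilon/2]\times(0,\infty)$.*

*Proof.* The function minimized in Definition 2.2 is strongly convex. Its optimality condition gives the implication and the formula

$$V_\theta(a)=\begin{cases}a/\theta,&0<a\le\theta,\\ w(t),\ \text{ where } t+\theta w(t)=a,&a>\theta.\end{cases}\tag{2.3}$$

The difference quotients of $t\mapsto t+\theta w(t)$ lie in $[1/2,1]$. Thus $P_\theta$ is nondecreasing and $2$-Lipschitz, so $\theta V_\theta=\mathrm{id}-P_\theta$ is $1$-Lipschitz. Continuity follows from (2.3). □

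**Lemma 2.2.** (Gordon's inequality [16]) *Let $G\in\mathbb R^{q\times p}$, $g\in\mathbb R^q$ and $g'\in\mathbb R^p$ have independent standard Gaussian entries. Let $\mathcal U\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$ be compact sets of unit vectors, and let $\psi$ be continuous. Then $Z=\min_{u\in\mathcal U}\max_{y\in\mathcal Y}\{\langle y,Gu\rangle+\psi(u)\}$ satisfies*

$$\mathbb EZ\ge\mathbb E\max_{y\in\mathcal Y}\langle g,y\rangle-\mathbb E\max_{u\in\mathcal U}\{\langle g',u\rangle-\psi(u)\}.$$

Since $Z$ is a $1$-Lipschitz function of $G$, we also have $\operatorname{Var}Z\le1$.

## 3. RECOVERY BY THE BOOSTED PROXIMAL DIFFERENCE-OF-CONVEX ALGORITHM

### 3.1. Algorithm

We consider a sequence of problems indexed by $n$, under three standing assumptions.

**Assumption 1.** The penalty $\varphi$ is $\varepsilon$-admissible and does not depend on $n$.

**Assumption 2.** The signal $\bar x$ is deterministic, with support $S$ of size $K\to\infty$, and $K/n\to0$. The empirical law of $(|\bar x_i|)_{i\in S}$ converges weakly to the law of a random variable $X>0$, and $\|\bar x\|^2/K\to\mathbb EX^2<\infty$.

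**Assumption 3.** The entries of $A$ are independent $N(0,1/m)$ variables, and $m/(K\Lambda)\to c\in(0,\infty)$, where $\Lambda:=2\log(n/K)$.

Assumption 2 implies $\|\bar x\|_1/K\to\mathbb EX$. We put

$$\kappa:=\sqrt{cK},\qquad\Gamma(\theta):=\mathbb E\,V_\theta(X)^2,\qquad c_*:=\max_{0\le\theta\le\varepsilon/2}\Gamma(\theta)\in(0,1].$$

By Lemma 2.1, $\Gamma$ is continuous, so this agrees with (1.3). The same lemma and weak convergence give

$$\frac1K\sum_{i\in S}V_\theta(|\bar x_i|)^2\to\Gamma(\theta)\quad\text{uniformly for }\theta\in[0,\varepsilon/2].\tag{3.1}$$

For $\mu>0$, let $\Psi:=F/\mu$. For $\mu=0$, we interpret (1.1) as minimizing $\Phi$ subject to $Ax=b$, and let $\Psi$ equal $\Phi$ on this affine set and $+\infty$ elsewhere.

**Definition 3.1.** For $\mu\ge0$, a point $x$ is *critical* if there is $r\in\mathbb R^m$ with $A^Tr\in\partial\Phi(x)$ and $b-Ax=\mu r$.

Every local minimizer of $\Psi$ is critical.

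---

**Algorithm 1** BpDCA with a general boosting rule

**Input:** $\mu>0$ and $x^0\in\mathbb R^n$.

**for** $k=0,1,2,\dots$ **do**

1. Compute $y^k$ from (1.2) and set $d_k:=y^k-x^k$.
2. Choose $\lambda_k\ge0$ and set $x^{k+1}:=y^k+\lambda_kd_k$.

**end for**

---

We call a run *monotone* if $F(x^{k+1})\le F(y^k)$ for all $k$. Examples are pDCA and the backtracking rule of [1]. Since $\|\cdot\|_1$ is nonsmooth, the latter must be allowed to return $\lambda_k=0$ after finitely many failed trials.

With $\gamma:=\mu/L$, the optimality condition of (1.2) reads

$$d_k=-L^{-1}A^T(Ax^k-b)-\gamma v^k,\qquad v^k\in\partial\|y^k\|_1-\nabla H(x^k).\tag{3.2}$$

**Lemma 3.1.** *Every run satisfies $F(y^k)\le F(x^k)-\frac L2\|d_k\|^2$. A run that is monotone from some index on is bounded, and its cluster points are critical.*

*Proof.* We follow [1, Section 3.2]. By (2.2), $\Phi(y^k)\le\Phi(x^k)+\langle v^k,d_k\rangle$. The descent lemma for the quadratic term and (3.2) give the inequality. For an eventually monotone run, coercivity gives boundedness and summation gives $d_k\to0$. It remains to pass to the limit in (3.2). □

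### 3.2. Location of the critical points

We first record the required properties of $A$. Part (ii) below is a sharp form of the quotient property [17]. Part (iii) is a standard Gaussian width calculation, as in [18].

**Lemma 3.2.** *There is a deterministic sequence $\delta=\delta_n\to0$ such that, w.h.p., the following hold.*

(i) *$\|A_S\|\le1+\delta$, $\max_i|\|A_i\|-1|\le\delta$, $\frac n{2m}\le L\le\frac{2n}m$ and $AA^T\succeq\frac L2I$.*

(ii) *For all $r\in\mathbb R^m$ and $v\in\mathbb R^n$,*

$$\|r\|\le(1+\delta)\kappa\|v_{S^c}\|_\infty+\|(A^Tr-v)_{S^c}\|.$$

*Consequently, every $p\in\mathbb R^m$ equals $Ay$ for some $y$ supported in $S^c$ with $\|y\|_1\le(1+\delta)\kappa\|p\|$.*

(iii) *For all $e\in\mathbb R^n$, one has $\|e_{S^c}\|_1\ge(1-\delta)\kappa\|e\|-\kappa\|Ae\|$.*

*Proof.* (i) We have $K=o(m)$, $\log n=o(m)$ and $m=o(n)$. The claims follow from the usual concentration of the extreme singular values and column norms of Gaussian matrices.

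(ii) Let $\mathcal Y$ consist of the vectors supported in $S^c$ with exactly $m$ nonzero entries, each equal to $\pm m^{-1/2}$. Take $m$ disjoint blocks of size $N=\lfloor(n-K)/m\rfloor$ in $S^c$ and select the largest $|g_i|$ in each. Since $2\log N\sim\Lambda$, this gives

$$\mathbb E\max_{y\in\mathcal Y}\langle g,y\rangle\ge(1-o(1))\sqrt{m\Lambda}.$$

Apply Lemma 2.2 to $G=\sqrt mA^T$, the unit sphere $\mathcal U\subset\mathbb R^m$ and $\psi=0$. W.h.p., for all $r$ and $v$,

$$(1-o(1))\sqrt\Lambda\,\|r\|\le\max_{y\in\mathcal Y}\langle A^Tr,y\rangle\le\sqrt m\,\|v_{S^c}\|_\infty+\|(A^Tr-v)_{S^c}\|.$$

The inequality follows because $m/\Lambda\sim\kappa^2$ and $\Lambda\to\infty$. The consequence follows by taking $v=A^Tr$ and comparing support functions.

(iii) Apply Lemma 2.2 to $G=\sqrt mA$, the two unit spheres and $\psi(e)=\sqrt\Lambda\|e_{S^c}\|_1$. For unit $e$,

$$\langle g',e\rangle-\psi(e)\le\Big(\|g'_S\|^2+\sum_{i\notin S}(|g_i'|-\sqrt\Lambda)_+^2\Big)^{1/2}.$$

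The expected square of the right side is at most $K+ne^{-\Lambda/2}=2K=o(m)$. Hence, w.h.p., $\|Ae\|+\sqrt{\Lambda/m}\,\|e_{S^c}\|_1\ge1-o(1)$ for all unit $e$. □

**Remark 3.1.** The rest of Section 3 is deterministic and uses only these properties. The estimates in their proof survive rescaling the columns by factors that are uniformly $1+o(1)$. Thus the results of this section also hold for Gaussian matrices with normalized columns, as used in [1].

The next proposition is the main step.

**Proposition 3.1.** *Suppose that $c\varepsilon>2\mathbb EX$. Along a sequence $n\to\infty$, let $A$ have the properties in Lemma 3.2. Let $x\ne\bar x$, $e=x-\bar x$, $v\in\partial\Phi(x)$ and $r\in\mathbb R^m$ satisfy*

$$\|Ae\|=o(\|e\|),\qquad\|A^Tr-v\|=o(\sqrt K),\qquad\langle v,e\rangle\le o(1)\min\{K,\sqrt K\|e\|\}.\tag{3.3}$$

*Then $\theta:=\|e\|/\kappa$ satisfies*

$$\limsup\theta<\frac\varepsilon2,\qquad\|x-P_\theta(\bar x)\|=o(\|e\|),\qquad\Gamma(\theta)\to c.$$

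*In particular, no such sequence exists if $c>c_*$.*

*Proof.* Put $u=\bar x-x_S$, $y=x_{S^c}$ and $\tau=\|u\|/\|e\|\in[0,1]$. Then $\|y\|^2=(1-\tau^2)\kappa^2\theta^2$. Define $\omega>0$ by

$$1=\frac\omega\theta+(1-\tau^2)\frac\omega\varepsilon.\tag{3.4}$$

Lemma 3.2(iii) gives $\|y\|_1\ge(1-o(1))\kappa^2\theta$. By (2.1) and the Cauchy–Schwarz inequality,

$$\langle v,y\rangle\ge\sum_i\frac{|y_i|}{1+|y_i|/\varepsilon}\ge\frac{\|y\|_1^2}{\|y\|_1+\|y\|^2/\varepsilon}\ge(1-o(1))\kappa^2\omega.$$

In the last step we used that the quotient increases with $\|y\|_1$. Since $\omega\ge\frac12\min\{\theta,\varepsilon\}$, the last condition in (3.3) gives $\langle v,e\rangle\le o(\kappa^2\omega)$. As $e=y-u$, we obtain

$$\langle v,u\rangle\ge(1-o(1))\kappa^2\omega.\tag{3.5}$$

We bound the left side in two ways. First, $v_ix_i\ge0$ and $|v_i|\le1$ give $\langle v,u\rangle\le\|\bar x\|_1$. Therefore

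$$\limsup\omega\le\mathbb EX/c<\varepsilon/2.\tag{3.6}$$

Second, Lemma 3.2(ii) gives $\|r\|\le(1+o(1))\kappa$, and then Lemma 3.2(i) gives

$$\|v_S\|\le(1+o(1))\kappa.\tag{3.7}$$

Thus $\langle v,u\rangle\le(1+o(1))\kappa^2\tau\theta$, and (3.5) yields $\omega/\theta\le\tau+o(1)$. Insert this in (3.4) and use $1-\tau^2\le2(1-\tau)$. The result is

$$(1-\tau)\Big(1-\frac{2\omega}\varepsilon\Big)\le o(1).$$

By (3.6), $\tau\to1$. Hence $\|y\|=o(\|e\|)$, and (3.4) gives $\omega/\theta\to1$. In particular, $\limsup\theta<\varepsilon/2$.

Now (3.5), (3.7) and $\|u\|\le\kappa\theta$ imply

$$\|\theta v_S-u\|^2=\theta^2\|v_S\|^2-2\theta\langle v,u\rangle+\|u\|^2=o(\kappa^2\theta^2).$$

Equivalently, $\|x_S+\theta v_S-\bar x\|=o(\|e\|)$. By Lemma 2.1, $\|\theta v_S-\theta V_\theta(\bar x)\|=o(\|e\|)$, and so

$$\|u-\theta V_\theta(\bar x)\|=o(\|e\|).$$

Since $x-P_\theta(\bar x)=y+\theta V_\theta(\bar x)-u$, the second assertion follows. We also get $\|V_\theta(\bar x)\|^2\sim\|u\|^2/\theta^2\sim cK$. Together with (3.1), this proves the third. □

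**Remark 3.2.** If $\mu=0$ and $z=0$, every critical point other than $\bar x$ satisfies (3.3) with zero errors. So, when $c\varepsilon>2\mathbb EX$, every such point is asymptotically a thresholded copy $P_\theta(\bar x)$ of the signal, with $\theta$ approximately solving the scalar equation $\Gamma(\theta)=c$.

### 3.3. The recovery threshold

**Theorem 3.1.** *Under Assumptions 1–3, the following statements hold.*

(i) *Let $c>c_*$ and $c\varepsilon>2\mathbb EX$. There is a constant $C$ such that, w.h.p., for all $\mu\ge0$ and all $z$ with $\|z\|\le\sqrt K/C$, every critical point satisfies*

$$\|x-\bar x\|\le C\big(\mu\sqrt K+\|z\|\big).\tag{3.8}$$

*For $\mu=0$ and $z=0$, the signal is the only critical point. For $\mu>0$, the same bound holds for $\limsup_k\|x^k-\bar x\|$ along every eventually monotone run, from every initial point.*

(ii) *Let $c<c_*$ and fix $\bar\lambda\ge0$. There is $\eta>0$ such that, w.h.p., for all $\mu\in[0,\eta]$ and $\|z\|\le\eta\sqrt K$, problem (1.1) has a local minimizer at distance at least $\eta\sqrt K$ from $\bar x$. If $\mu>0$, there is a nonempty open set of initial points from which every monotone run with $\lambda_k\le\bar\lambda$ stays at least this far from $\bar x$.*

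(iii) *If $\varepsilon\ge3.4\,\mathbb EX$, then $c_*\varepsilon>2\mathbb EX$. In this case (i) and (ii) cover every $c\ne c_*$.*

*Proof.* (i) Suppose that no $C$ works for all large $n$ and all matrices with the properties in Lemma 3.2. Then, along a sequence $n\to\infty$, there are critical points $x=\bar x+e\neq\bar x$ with

$$\|z\|=o(\sqrt K),\qquad\mu\sqrt K+\|z\|=o(\|e\|).$$

Take $r$ as in Definition 3.1 and put $v=A^Tr$. Lemma 3.2(ii) gives $\|r\|\le(1+\delta)\kappa$. Since $Ae=z-\mu r$, we have $\|Ae\|=o(\|e\|)$ and

$$\langle v,e\rangle=\langle r,z\rangle-\mu\|r\|^2\le(1+\delta)\kappa\|z\|.$$

Thus (3.3) holds, which contradicts Proposition 3.1. This proves (3.8). The remaining claims follow from the existence of a minimizer and Lemma 3.1.

(ii) By continuity, there is $\theta\in(0,\varepsilon/2]$ with $\Gamma(\theta)>c$. The vector $\tilde x=P_\theta(\bar x)$ is supported in $S$ and attains

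$$M:=\min_x\Big\{\Phi(x)+\frac{\|x-\bar x\|^2}{2\theta}\Big\}\le\|\bar x\|_1.$$

Set $\Psi_0:=M+\kappa^2\theta/2$. By (3.1),

$$\Delta:=\|\tilde x-\bar x\|-\kappa\theta=\theta\sqrt K\big(\sqrt{\Gamma(\theta)}-\sqrt c+o(1)\big)>0.$$

We will use the identity $M-t^2/(2\theta)+\kappa t=\Psi_0-(t-\kappa\theta)^2/(2\theta)$ twice.

By Lemma 3.2, there is $y$ supported in $S^c$ with $Ay=b-A\tilde x$ and $\|y\|_1\le\kappa\|\tilde x-\bar x\|+\kappa\|z\|+o(K)$. The point $x'=\tilde x+y$ satisfies $Ax'=b$, $\|x'-\bar x\|\ge\kappa\theta+\Delta$ and

$$\Psi(x')\le\Phi(\tilde x)+\|y\|_1\le\Psi_0-\frac{\Delta^2}{2\theta}+\kappa\|z\|+o(K).\tag{3.9}$$

Next let $x=\bar x+e$ lie in the shell $\kappa\theta\le\|e\|\le\kappa\theta+\Delta/2$. The definition of $M$ and the bound $\varphi(t)\ge t-t^2/(2\varepsilon)$ give

$$\Phi(x)\ge M-\frac{\|e_S\|^2}{2\theta}+\|e_{S^c}\|_1-\frac{\|e_{S^c}\|^2}{2\varepsilon}\ge M-\frac{\|e\|^2}{2\theta}+\|e_{S^c}\|_1.$$

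Apply Lemma 3.2(iii) with $\|Ae\|\le\|Ax-b\|+\|z\|$. If $\mu>0$, use also $s^2/(2\mu)-\kappa s\ge-\mu\kappa^2/2$ with $s=\|Ax-b\|$. We obtain

$$\Psi(x)\ge\Psi_0-\frac{\Delta^2}{8\theta}-\kappa\|z\|-\frac{\mu\kappa^2}2-o(K).\tag{3.10}$$

Choose $\eta\le\sqrt c\,\theta$ so small that, for large $n$, the error terms in each of (3.9) and (3.10) total at most $\Delta^2/(10\theta)$. Then

$$\mathcal O:=\Big\{x:\ \|x-\bar x\|>\kappa\theta,\ \Psi(x)<\Psi_0-\frac{\Delta^2}{4\theta}\Big\}$$

contains $x'$, while $\Psi>\Psi_0-\Delta^2/(4\theta)$ on the shell. By coercivity, $\Psi$ attains its minimum over $\{\|x-\bar x\|\ge\kappa\theta\}$. The minimum point lies outside the shell, so it is a local minimizer.

For $\mu>0$, the set $\mathcal O$ is open. Along a monotone run started in $\mathcal O$ with $\lambda_k\le\bar\lambda$, Lemma 3.1 gives

$$\|x^{k+1}-x^k\|\le(1+\bar\lambda)\sqrt{2\mu\Psi_0/L}=o(\sqrt K),$$

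because $\Psi_0=O(K)$ and $L\to\infty$. The run can neither enter the shell nor jump across it. Hence it stays in $\mathcal O$.

(iii) By (2.1) and Jensen's inequality,

$$c_*\ge\Gamma(0)\ge(1+\mathbb EX/\varepsilon)^{-2}\ge(3.4/4.4)^2>2/3.4.\qquad\square$$

### 3.4. Convergence rate with long boosts

In this subsection, $z=0$ and $c>\max\{c_*,2\mathbb EX/\varepsilon\}$. Let $\Pi$ be the orthogonal projector onto $\ker A$, and let $\mathcal M:=\bar x+\ker A$.

**Proposition 3.2.** *There is $\eta>0$ such that, w.h.p., every $q=\bar x+e\in\mathcal M\setminus\{\bar x\}$ satisfies*

$$\|\Pi v\|\ge\eta\min\{\sqrt K,K/\|e\|\}\quad\text{for all }v\in\partial\Phi(q),\tag{3.11}$$

$$\Phi(q)-\Phi(\bar x)-\|e\|^2/\varepsilon\ge\eta\sqrt K\|e\|\quad\text{if }\|e\|\le\eta\sqrt K.\tag{3.12}$$

*Proof.* A sequence violating (3.11) with $\eta\to0$ would satisfy (3.3) with $A^Tr=v-\Pi v$, contrary to Proposition 3.1.

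For (3.12), apply (2.2) with $x=y=\bar x$ and a subgradient equal to $\operatorname{sign}(e_i)$ off $S$. By (3.1) and Lemma 3.2(iii),

$$\Phi(q)-\Phi(\bar x)\ge\big(\sqrt c-\sqrt{\Gamma(0)}-o(1)\big)\sqrt K\|e\|-\frac{\|e\|^2}{2\varepsilon}.$$

Since $c>\Gamma(0)$, a small $\eta$ suffices. □

We now specify Step 2 of Algorithm 1.

---

**Algorithm 2** Long-boost rule

**Input:** $s_0>0$ and $\beta\in(0,1)$. At iteration $k$:

1. If $s_k>\gamma$ and $\|Ax^k-b\|\le5\gamma\sqrt{nL}$, set $\lambda_k:=s_k/\gamma-1$ and $s_{k+1}:=\beta s_k$.
2. Otherwise, set $\lambda_k:=0$ and $s_{k+1}:=s_k$.

---

A boost may increase $F$. There are only finitely many boosts, so Theorem 3.1(i) still applies.

Alternating short and long steps also appears in [19]. Here it makes BpDCA imitate a projected subgradient method on $\mathcal M$. We analyze that method with the envelope argument of [20] and the geometric steps of [21].

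**Theorem 3.2.** *Let Assumptions 1–3 hold, with $z=0$ and $c>\max\{c_*,2\mathbb EX/\varepsilon\}$.*

(i) *For every $R>0$, there are positive constants $a,a',C$, independent of $n$, with the following property. Take $s_0=aK/n$ and $\beta=1-a'K/n$. W.h.p., for all $0<\mu\le1/(C\Lambda)$ and all $\|x^0-\bar x\|\le R\sqrt K$, the long-boost rule gives*

$$\|x^k-\bar x\|\le C\Lambda\mu\sqrt K\quad\text{for some}\quad k\le C\,\frac nK\log^2\frac1\mu.$$

(ii) *W.h.p., for every $\mu>0$, every run with $x^0=0$ and $\lambda_k\le\bar\lambda$ needs at least $1/((1+\bar\lambda)\mu)$ iterations to reach $\|x^k-\bar x\|\le\|\bar x\|/2$.*

*Proof.* (i) We will choose $a\le1/2$ and $a'\le a/2$. The constants $C_1,C_2,\dots$ do not depend on this choice. Since $\gamma\le2\mu m/n$, taking $C$ large ensures $\gamma<s_0/2$. Put

$$p^k:=\bar x+\Pi(x^k-\bar x),\qquad\rho_k:=\|x^k-p^k\|,\qquad\alpha_k:=(1+\lambda_k)\gamma.$$

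By (3.2),

$$p^{k+1}=p^k-\alpha_k\Pi v^k,\qquad\|v^k\|_\infty\le2.\tag{3.13}$$

*Step 1: distance to $\mathcal M$ and the iteration count.* By Lemma 3.2(i), an unboosted step gives $\rho_{k+1}\le\rho_k/2+2\gamma\sqrt n$. The residual test in Algorithm 2 holds if $\rho_k\le5\gamma\sqrt n$, and it implies $\rho_k\le8\gamma\sqrt n$. Starting from distance $\rho$, the test is therefore passed within $1+\log_2^+(\rho/(\gamma\sqrt n))$ unboosted steps. A boost gives

$$\rho_{k+1}\le(s_k/\gamma)\rho_k+2s_k\sqrt n\le10s_k\sqrt n.$$

Let $k_0$ and $k_1$ be the first and last boosted iterations. For large $n$, we have $s_0/\gamma\le1/\mu$. So there are at most $1+\log(1/\mu)/(1-\beta)$ boosts, separated by $O(\log(1/\mu))$ steps, and $k_0=O(\log(n/(K\mu)))$. Thus $k_1+1$ satisfies the asserted iteration bound.

The first $k_0$ steps move $p^k$ by at most $2\gamma\sqrt n\,k_0\le(2R+2)\sqrt K$. Hence $\|p^{k_0}-\bar x\|\le(3R+2)\sqrt K$. For $k_0\le k\le k_1$, the preceding estimates and $\beta\ge1/2$ give

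$$\alpha_k\le s_k,\qquad\rho_k\le20s_k\sqrt n,\qquad\|y^k-p^k\|\le\rho_k+2\gamma\sqrt n\le22s_k\sqrt n.\tag{3.14}$$

*Step 2: two inequalities.* The function $\Phi$ is $\sqrt n$-Lipschitz. Combining (2.2), (3.13) and (3.14), we obtain, for $q\in\mathcal M$ and $k_0\le k\le k_1$,

$$\|p^{k+1}-q\|^2\le\|p^k-q\|^2-2\alpha_k\Big(\Phi(p^k)-\Phi(q)-\frac{\|p^k-q\|^2}\varepsilon-C_1s_kn\Big).\tag{3.15}$$

Moreover, $\langle v^k,y^k\rangle=\|y^k\|_1-\langle\nabla H(x^k),y^k\rangle\ge0$. Therefore $\langle v^k,p^k-\bar x\rangle\ge-2\|\bar x\|_1-44s_kn$. Set $T_k:=\sum_{j=k_0}^{k-1}\alpha_j$. Since $s_kn\le K$, (3.13) gives

$$\|p^k-\bar x\|^2\le C_2K(1+T_k).\tag{3.16}$$

*Step 3: entering a ball around $\bar x$.* Take $\eta$ from Proposition 3.2 and define

$$\mathcal E(p):=\min_{q\in\mathcal M}\Big\{\Phi(q)+\frac2\varepsilon\|q-p\|^2\Big\}.$$

Let $q^k$ attain $\mathcal E(p^k)$. Then $\Phi(p^k)-\Phi(q^k)\ge\frac2\varepsilon\|p^k-q^k\|^2$, and (3.15) yields

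$$\mathcal E(p^{k+1})\le\mathcal E(p^k)-\frac{4\alpha_k}\varepsilon\Big(\frac{\|p^k-q^k\|^2}\varepsilon-C_1aK\Big).\tag{3.17}$$

We claim that $\|p^k-\bar x\|>\eta\sqrt K/2$ implies

$$\|p^k-q^k\|^2\ge\frac K{C_3(1+T_k)}.\tag{3.18}$$

This is clear if $q^k=\bar x$ or $\|p^k-q^k\|\ge\sqrt K$. Otherwise, optimality gives $v\in\partial\Phi(q^k)$ with $\Pi v=\frac4\varepsilon(p^k-q^k)$, and the claim follows from (3.11) and (3.16).

For a constant $T>0$, choose

$$a=\min\Big\{\frac12,\frac1{T+1},\frac{\eta^2}{2C_1}\Big\},\qquad a'=\frac a{2(T+1)}.$$

Let $k_*$ be the first index with $T_{k_*}\ge T$, so that $T_{k_*}\le T+1$. Since $s_0-s_k\le(1-\beta)T_k$, we have $s_{k_*}\ge s_0/2>\gamma$. In particular, $k_*\le k_1$.

Suppose that $\|p^k-\bar x\|>\eta\sqrt K/2$ for all $k_0\le k<k_*$. Sum (3.17), using (3.18), $\mathcal E\ge0$ and $\mathcal E(p^{k_0})=O(K)$. This gives

$$\log(1+T)\le\sum_{k=k_0}^{k_*-1}\frac{\alpha_k}{1+T_k}\le C_4\big(1+a(T+1)\big)\le2C_4.$$

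Here $C_4$ is independent of $T$, so the choice $T=e^{2C_4}$ gives a contradiction. Hence some $k\in[k_0,k_*)$ satisfies

$$\|p^k-\bar x\|\le R_k:=\eta\sqrt K\,s_k/s_0.\tag{3.19}$$

*Step 4: linear decrease.* Suppose that (3.19) holds at some $k\le k_1$, and put $\chi=\alpha_ks_0/s_k\le1/2$. Use (3.15) with $q=\bar x$, together with (3.12) and $2C_1a\le\eta^2$. We obtain

$$\|p^{k+1}-\bar x\|^2\le(1-2\chi)\|p^k-\bar x\|^2+2C_1\alpha_ks_kn\le(1-\chi)R_k^2.$$

At an unboosted step, $R_{k+1}=R_k$. At a boost, $R_{k+1}=\beta R_k$ and $1-\chi=1-s_0\le\beta^2$. Thus (3.19) persists up to $k_1+1$. Since $s_{k_1+1}\le\gamma$,

$$\|x^{k_1+1}-\bar x\|\le\eta\sqrt K\,\gamma/s_0+20\gamma\sqrt n\le C\Lambda\mu\sqrt K.$$

(ii) Lemma 3.2(i) gives $\|(I-\Pi)\bar x\|^2\le2\|A\bar x\|^2/L=o(\|\bar x\|^2)$. So $\|x^k-\bar x\|\le\|\bar x\|/2$ forces $\|\Pi x^k\|\ge\|\bar x\|/3$ for large $n$. By (3.13), $\|\Pi x^k\|\le2k(1+\bar\lambda)\mu\sqrt n/L$. The claim follows because $L\|\bar x\|/\sqrt n$ is of order $\sqrt{n/K}/\Lambda$, which tends to infinity. □

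## 4. TWO REGULARIZERS

We now apply the analysis to the two models tested in [1]. Assumptions 2 and 3 remain in force.

### 4.1. The $\ell_{1-2}$ regularizer

Replace $\Phi$ by $\|x\|_1-\|x\|$, and replace $\partial\Phi(x)$ by $\partial\|x\|_1-\partial\|x\|$ in Definition 3.1.

**Proposition 4.1.** *The threshold of the $\ell_{1-2}$ regularizer is $1$. For $c>1$, w.h.p. every critical point satisfies (3.8). For $c<1$, there is $\eta>0$ such that, w.h.p., for all $\mu\in[0,\eta]$ and $\|z\|\le\eta\sqrt K$, some local minimizer has distance at least $\eta\sqrt K$ from $\bar x$.*

*Proof.* At a critical point $x=\bar x+e$, we have $\|A^Tr-\zeta\|\le1$ for some $\zeta\in\partial\|x\|_1$. Lemma 3.2 gives $\|r\|\le(1+\delta)\kappa+1$ and

$$\big((1-\delta)\kappa-\sqrt K\big)\|e\|-\kappa\|Ae\|\le\langle\zeta,e\rangle\le\|r\|\|Ae\|+\|e\|.$$

For $c>1$, it follows that $\|e\|=O(\|Ae\|)$. Since $Ae=z-\mu r$, we obtain (3.8).

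For $c<1$, use the proof of Theorem 3.1(ii) with $w\equiv1$, for which $c_*=\Gamma(0)=1$. Subtracting $\|x\|$ preserves (3.9) and changes (3.10) by $O(\sqrt K)=o(K)$. The new objective is coercive by Lemma 3.2(iii), so the same argument gives a local minimizer. □

### 4.2. The logarithmic regularizer

Let $\varphi(t)=\varepsilon\log(1+t/\varepsilon)$. This is the regularizer of [1, Section 4.2] after rescaling $\mu$.

**Corollary 4.1.** *Let $\varepsilon\ge3.4\,\mathbb EX$, so that $c_*$ is the sharp threshold.*

(i) *One has $c_*<1$ if and only if $X$ is not almost surely constant.*

(ii) *If $X$ has a nonincreasing density on $(0,\infty)$, then $c_*=\mathbb E(1+X/\varepsilon)^{-2}$.*

*Proof.* (i) By (2.3), $V_\theta(a)=1$ exactly when $a=\theta$. So $\Gamma(\theta)=1$ exactly when $X=\theta$ almost surely. The maximum defining $c_*$ is attained, and a constant value of $X$ lies in $(0,\varepsilon/2]$.

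(ii) For $s\in(0,1)$, formula (2.3) gives

$$\{a>0:V_\theta(a)>s\}=\big(\theta s,\ \theta s+\varepsilon(1/s-1)\big).$$

As $\theta$ increases, this interval moves to the right and keeps its length, so its probability does not increase. Hence $\Gamma(\theta)\le\Gamma(0)$. □

The experiments in [1] use standard Gaussian nonzero entries and $\varepsilon=3$. Then $3.4\,\mathbb EX=3.4\sqrt{2/\pi}<3$, and

$$c_*=\sqrt{\frac2\pi}\int_0^\infty\frac{e^{-t^2/2}}{(1+t/3)^2}\,dt\approx0.67.$$

In the sparse limit, BpDCA with this regularizer therefore recovers the signal from every initial point, up to the error (3.8), with about one third fewer measurements than $\ell_1$ minimization needs.

Formula (ii) might suggest taking $\varepsilon$ as small as possible. The last result shows that this fails. As $\varepsilon\to0$, the condition $c\varepsilon>2\mathbb EX$ in Theorem 3.1(i) is necessary up to a factor of order $\log^2(1/\varepsilon)$.

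**Proposition 4.2.** *Let $K\le n^{1/3}$, $z=0$ and $c\ge1$, and let $\mu=\mu_n\ge0$ be deterministic. There is $a_0>0$, depending only on the law of $X$, such that if $c\varepsilon\log^2(2+1/\varepsilon)\le a_0$, then w.h.p. some critical point satisfies $\|x-\bar x\|\ge\|\bar x\|/2$.*

*Proof.* We first construct a solution of $Ay=b$ that is supported in $S^c$ and has a small penalty. By Lemma 3.2(ii), every $p\in\mathbb R^m$ has a representation on $S^c$ of $\ell_1$ norm at most $2\kappa\|p\|$. Sample $N=\lceil64\kappa^2\rceil$ signed columns with probabilities proportional to the magnitudes of the coefficients, as in Maurey's argument [22]. A variance calculation gives an $N$-sparse $y'$ on $S^c$ with

$$\|y'\|_1\le2\kappa\|p\|,\qquad\|p-Ay'\|\le4\kappa\|p\|/\sqrt N\le\|p\|/2.$$

Apply this to $b$ and to the successive residuals, and let $y$ be the sum of the resulting vectors. Then $Ay=b$. Subadditivity and concavity of $\varphi$, together with $c\ge1$, give

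$$\Phi(y)\le N\varepsilon\sum_{j\ge0}\log\Big(1+\frac{2^{1-j}\kappa\|b\|}{N\varepsilon}\Big)\le C_X\,Kc\varepsilon\log^2(2+1/\varepsilon),$$

where $C_X$ depends only on the law of $X$.

Choose a continuity point $B$ of this law with $\mathbb E[X^2\mathbf 1_{X>B}]\le\mathbb EX^2/100$. Then choose $a_0$ so that $\Phi(y)\le K\,\mathbb EX^2/(50B)$. Put

$$S_0=\{i\in S:|\bar x_i|\le B\},\qquad S_1=S\setminus S_0,\qquad p=A\bar x_{S_0}.$$

Let $x$ minimize $\Psi$ subject to $x_{S_0}=0$, and let $r$ be an associated multiplier. Thus $b-Ax=\mu r$, and the subgradient condition of Definition 3.1 holds outside $S_0$. We select $(x,r)$ as a measurable function of $p$ and the columns outside $S_0$. Lemma 3.2(ii) gives $\|r\|\le(1+\delta)\kappa$. Also,

$$\langle r,p\rangle=\mu\|r\|^2+\sum_i|x_i|w(|x_i|)-\langle A^Tr,\bar x_{S_1}\rangle.$$

Since $tw(t)\le\varphi(t)$, the first two terms have a sum between $0$ and $2\Psi(x)\le2\Phi(y)$. The last term has modulus at most $\|\bar x_{S_1}\|^2/B$. Consequently, $B|\langle r,p\rangle|\le\|\bar x_{S_0}\|^2/10$ w.h.p.

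Condition on $p$ and the columns outside $S_0$, and suppose that these two bounds on $r$ hold. For $i\in S_0$, the variable $A_i^Tr$ is Gaussian. Its mean $\bar x_i\langle r,p\rangle/\|\bar x_{S_0}\|^2$ has modulus at most $1/10$, and its variance is at most $\|r\|^2/m\le(1+o(1))/\Lambda$. For large $n$, the conditional probability that $|A_i^Tr|>1$ for some $i\in S_0$ is therefore at most

$$2K(K/n)^{0.8}\le2n^{-0.2}.$$

So, w.h.p., $x$ is critical for the unrestricted problem. It satisfies $\|x-\bar x\|\ge\|\bar x_{S_0}\|\ge\|\bar x\|/2$. □

**Remark 4.1.** We have not determined the exact threshold when $c_*\varepsilon<2\mathbb EX$. In that range, Theorem 3.1 places the transition between $c_*$ and $2\mathbb EX/\varepsilon$. All results concern the limit $K/n\to0$, so they do not give the transition at the fixed ratio $K/n=20/512$ used in [1].
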